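# Matching Infinite-Data EM Can Take Exponentially Many Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

How many examples does it take to predict the model that EM would learn from infinite data? We study EM for the means of a Gaussian mixture with known weights and covariances. It runs on an arbitrary distribution of bounded range until the squared change in the means falls below a threshold $\gamma$, with a factor of two of slack. With the form of the mixture and the range held fixed, we show that EM always stops within $\gamma^{-1/2}\,\mathrm{polylog}(1/\gamma)$ iterations, and hence that $\exp(\gamma^{-1/2}\,\mathrm{polylog}(1/\gamma))$ examples suffice for constant loss and confidence. Our main result is that the exponent cannot in general be improved beyond the logarithms, even if the means are initialized at random. For two equally weighted unit-variance Gaussians and data in $[-2,2]^3$, every method needs $\exp(\Omega(\gamma^{-1/2}))$ examples on some distribution to achieve a sufficiently small constant loss with probability 0.51. The same holds for estimating the infinite-data model's log-likelihood.

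## 1 The Cost of Infinite Data

When examples are plentiful and time is short, it is natural to ask a learner for the model it would have produced with unlimited data, and to let it read only as much as that requires. Domingos and Hulten [7] made this goal precise and pursued it for the EM algorithm [6]. Their algorithm, VFEM, enlarges its samples until it can certify that its means are close to those of infinite-data EM, without assuming that the data came from a Gaussian mixture. Sometimes it exhausts the data without finding a certificate. This could be a weakness of the error bounds, or it could be unavoidable. In this paper we determine how much data the goal itself requires in the worst case.

For a single average there is no difficulty: on bounded data, $O(1/\epsilon)$ examples give squared error $\epsilon$. EM computes a sequence of averages, each of which may magnify the errors in the previous one. However, EM climbs the likelihood steadily, and so one might expect large magnification only when it starts very near the boundary between two basins of attraction. A random initialization should then avoid the problem.

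We show that it does not. For two Gaussians in three dimensions and a convergence threshold $\gamma$, there are distributions on which an event of probability $\exp(-\Omega(\gamma^{-1/2}))$ decides the outcome of EM from 99% of the initializations. The construction has three parts:

1. Give the likelihood a ridge that attracts nearly every initialization.
2. Tilt the ridge so that EM moves along it just fast enough not to stop. During these $\Theta(\gamma^{-1/2})$ iterations, EM's distance from the crest becomes exponentially small.
3. Make the last stretch of the ridge unstable. An exponentially rare kind of example then decides whether EM leaves it, and on which side.

We also show that, for any fixed form of mixture with known weights and covariances on bounded data, no distribution is much worse than this.

Most finite-sample analyses of EM assume that the infinite-data iteration is contractive [1], or exploit a correctly specified model [15]. Uniform convergence results relate the stationary points of the empirical and population likelihoods [13], but do not say which one a given run reaches. Jin et al. [10] show that randomly initialized EM often finds bad optima. Balanov and Bendory [2] exhibit a saddle that may become a local maximum of the empirical likelihood unless the sample is exponentially large in the squared separation of the components. Our bound keeps the scale of the data fixed and applies to all learners. Its mechanism is the delayed loss of stability of dynamical systems theory [14], which Berglund and Gentz [4] showed to be sensitive to exponentially small noise. Du et al. [8] funnel random initializations of gradient descent toward saddles in a similar spirit. Our contribution is to realize the mechanism in EM itself, from almost all starts and at essentially the largest possible rate. As for the number of iterations, the general bound is $O(1/\gamma)$ (see Kunstner et al. [12]). Finite-length arguments give $O(\gamma^{-1/2})$ for a single analytic objective, with a constant that depends on the objective (see Josz [11]). We need a bound that is uniform over distributions, and obtain it from Yomdin's quantitative Sard theorem [16].

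## 2 A Sample Bound for EM

Fix the number of components $K$, the dimension $D$, the weights $p_k>0$, the positive definite covariances $\Sigma_k$, and the cube $\mathcal X=[-R,R]^D$. Examples are drawn independently from an arbitrary distribution $P$ on $\mathcal X$. A model is a vector of means $M=(\mu_1,\dots,\mu_K)\in\mathcal X^K$. Its log-likelihood, and the infinite-data EM map, are

$$\ell(M)=E\ln\sum_k p_k\,\mathcal N(x;\mu_k,\Sigma_k),\qquad F(M)_k=\frac{E[w_kx]}{E[w_k]},$$

where $w_k$ is the posterior probability of component $k$ given $x$ and $M$. Given $M_0\in\mathcal X^K$, let $M_t=F(M_{t-1})$. As in [7], the loss between two models is $\|M-M'\|^2$, and EM stops at iteration

$$\tau(\gamma)=\min\{t\ge1:\|M_t-M_{t-1}\|^2\le\gamma\}.$$

We call $M_t$ an *infinite-data model* if $\tau(\gamma)\le t\le\tau(\gamma/2)$.[1] A *learner* is any procedure that receives $M_0$ and $\gamma$, reads as many examples as it chooses, and outputs a model. It *achieves loss $\epsilon$* if its output is within loss $\epsilon$ of some infinite-data model. In this section, constants depend only on $K$, $D$, $R$, the $p_k$ and the $\Sigma_k$.

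**Theorem 1.** *There is a constant $C$ such that, for every $P$, every $M_0$ and every $\gamma\le1/4$,*

$$\tau(\gamma)\le C\gamma^{-1/2}\ln^C(1/\gamma).$$

*For $\epsilon,\delta\in(0,1/2]$, finite-data EM achieves loss $\epsilon$ with probability at least $1-\delta$ using at most $\exp\!\big(C\gamma^{-1/2}\ln^C(1/\gamma)\big)\,\epsilon^{-1}\ln(1/\delta)$ examples.*

On $\mathcal X^K$ the $w_k$ are bounded away from zero, and $F$ and $\nabla\ell$ are Lipschitz, uniformly in $P$. Write $F(M)_k=\mu_k+\Delta_k$. Then $\nabla_{\mu_k}\ell=E[w_k]\Sigma_k^{-1}\Delta_k$, and the usual EM inequality says that the step raises $\ell$ by at least $\frac12\sum_kE[w_k]\Delta_k^\top\Sigma_k^{-1}\Delta_k$. Thus a step of length $d$ satisfies

$$c\,d^2\le\ell(F(M))-\ell(M)\le Cd^2,\qquad \|\nabla\ell\|\le Cd\ \text{ on the segment from $M$ to $F(M)$}.\tag{1}$$

By itself this gives $O(1/\gamma)$ iterations. To do better, we show that only a small part of the likelihood's range can be crossed by short steps. The following is a form of Yomdin's theorem [16]. We prove it by following a curve through the level sets, an idea also used by D'Acunto and Kurdyka [5].

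**Lemma 1.** *Let $f$ be a polynomial of degree at most $J$, where $J\ge2$, and let $d>0$. The values of $f$ on $\{M\in\mathcal X^K:\|\nabla f(M)\|\le d\}$ form a set of measure at most $J^{O(1)}d$.*

For each such value $v$, let $M(v)$ be the lexicographically first point of the compact set $\{M\in\mathcal X^K: f=v,\ \|\nabla f\|\le d\}$. This curve is semialgebraic, and so is continuously differentiable except at finitely many points. It is defined by a first-order formula with a bounded number of variables and a bounded number of polynomials, of degree at most $2J$. Quantifier elimination converts such a formula into a quantifier-free one with $J^{O(1)}$ polynomials of degree $J^{O(1)}$ [3, Chapter 14]. The set on which a coordinate of $M(v)$ takes a given value therefore consists of $J^{O(1)}$ points and intervals. Hence each coordinate takes almost every value in $[-R,R]$ at most $J^{O(1)}$ times, and $\int\|M'(v)\|\,dv\le J^{O(1)}$. Differentiating $f(M(v))=v$ gives $1\le d\,\|M'(v)\|$, and integrating proves the lemma.

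Now let the means range over a small complex neighborhood of $\mathcal X^K$. For every $x\in\mathcal X$, each term of the mixture density has argument in $(-\pi/4,\pi/4)$ and modulus bounded above and below. Thus $\ell$ is holomorphic and bounded on a neighborhood that does not depend on $P$. Its Chebyshev coefficients decay geometrically, and truncating the series gives a polynomial $f$ of degree $J=O(\ln(1/\gamma))$ with $|f-\ell|\le\gamma^2$ and $\|\nabla f-\nabla\ell\|\le\gamma^2$ on $\mathcal X^K$.

Since $\tau$ is monotone, we may assume that $\gamma$ is small. Consider the steps whose length is in $[d,2d)$, where $d\ge\sqrt\gamma$. By Equation 1, each raises $f$ by at least $cd^2/2$, and every value of $f$ that it crosses is attained at a point where $\|\nabla f\|=O(d)$. All steps before the one that stops EM raise $f$, so the intervals of values they cross do not overlap. By Lemma 1, at most $J^{O(1)}d/d^2$ of them have length in $[d,2d)$. Summing over $d=2^i\sqrt\gamma$, $i\ge0$, gives the bound on $\tau(\gamma)$.

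Let $m$ be the resulting bound on $\tau(\gamma/2)$, and let $\Lambda\ge2$ be a Lipschitz constant for $F$. Run EM with $n$ fresh examples per iteration, for at most $m$ iterations, and stop when the squared step is at most $3\gamma/4$. Set

$$\rho=\Lambda^{-m}\min\{\sqrt\epsilon,\sqrt\gamma/20\},\qquad n=O(\rho^{-2}\ln(m/\delta)).$$

Apply Hoeffding's inequality [9] to the numerators and denominators of $F$. With probability at least $1-\delta$, every iteration is within $\rho$ of $F$ applied to its input. All iterates are then within $\Lambda^m\rho$ of their infinite-data counterparts, and all step lengths are within $\sqrt\gamma/10$ of theirs. The run therefore stops between $\tau(\gamma)$ and $\tau(\gamma/2)$, with loss at most $\epsilon$. It uses at most $mn$ examples, which completes the proof of Theorem 1.

## 3 A Lower Bound for All Learners

From now on $K=2$, $D=3$, $p_1=p_2=1/2$, $\Sigma_1=\Sigma_2=I$ and $R\ge2$. By a *random initialization* we mean either drawing $M_0$ from a fixed density on $\mathcal X^2$, or placing the means at two examples drawn from $P$.

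**Theorem 2.** *Fix a random initialization and $\delta\in(0,1/2)$. There are $\epsilon,c,\gamma_0>0$ such that the following holds for all $\gamma\le\gamma_0$. If a learner achieves loss $\epsilon$ with probability at least $1/2+\delta$ for every $P$, then for some $P$ it reads at least $e^{c/\sqrt\gamma}$ examples in expectation. This remains true if the learner may swap the two means, or if it is only asked to estimate the log-likelihood of an infinite-data model to within $\epsilon$.*

Together with Theorem 1, this shows that for these $\epsilon$ and $\delta$ the logarithm of the worst-case number of examples is $\gamma^{-1/2}$ up to polylogarithmic factors.

As is standard for two components [15], we write the means as $\bar\mu\pm\theta$. Let $r=\|\theta\|$, $u=\theta/r$ and $\beta=-\theta\cdot\bar\mu$. Subscripts on $\theta$ and $u$ denote coordinates, and primes denote values after one iteration. Since $w_1=\frac12(1+\tanh(\theta\cdot x+\beta))$, for any $P$ with mean zero we have

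$$\theta'=\frac{b}{1-a^2},\quad \bar\mu'=-a\theta',\quad \beta'=a\,r'^2,\qquad a=E\tanh(\theta\cdot x+\beta),\quad b=E[x\tanh(\theta\cdot x+\beta)].\tag{2}$$

After the first iteration $\bar\mu=-\beta u/r$, and so $M$ is a smooth function of $(r,\beta,u)$. Let $h=\mathrm{sech}^2$, and let $U$ be the uniform distribution on the sphere of radius 2.

**Lemma 2.** *Under $U$, the direction $u$ never changes, and $(r,\beta)$ evolves by a map $G$ that does not depend on $u$. There is an $r_*\in(0,1)$ such that every orbit of $G$ with $r>0$ converges to the fixed point $(r_*,0)$, and no other orbit reaches it in finite time. The Jacobian of $G$ at this point has norm less than one.*

The first claim follows from rotational symmetry. The projection $\omega=u\cdot x$ is uniform on $[-2,2]$, so

$$0<E[\omega\tanh(r\omega+\beta)]<E|\omega+2a|-2a^2=1-a^2,$$

and hence $0<r'<1$. Also, $a=0$ when $\beta=0$, and $0<\partial a/\partial\beta=Eh(r\omega+\beta)\le1/(2r)$. For $t\ge1$ this gives $|a_t|\le|\beta_t|/(2r_t)\le|a_{t-1}|/2$, and so $\beta_t\to0$.

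When $\beta=0$ we have $r'=g(r)=E[\omega\tanh r\omega]$. This function is increasing, strictly concave and less than one, with $g(0)=0$ and slope $4/3$ at zero. It therefore has a unique positive fixed point $r_*$, where its slope is less than one. Since $r'/r\to4/3$ as $(r,\beta)\to0$, the sequence $r_t$ stays away from zero. Since $r_{t+1}-g(r_t)\to0$, its lower and upper limits are fixed points of $g$, and so both equal $r_*$. If $(r',\beta')=(r_*,0)$, then $a=0$, whence $\beta=0$ and $r=r_*$. Finally, $r'$ is even in $\beta$ and $\beta'$ is odd, so the Jacobian at $(r_*,0)$ is diagonal. Its entries are the slope of $g$ and $r_*^2Eh(r_*\omega)\le r_*/2$. This proves the lemma.

Our hard distributions are perturbations of $U$. Distances between distributions are in total variation.

**Proposition.** *Let $\mathcal C\subset\mathcal X^2$ be a compact set on which $\theta_1\theta_2\ne0$ and $r\ne r_*$, and let $\delta>0$. There is a $c>0$ such that, for all sufficiently small $\gamma$, there are distributions $P_0,P_+,P_-$ on $[-2,2]^3$, within $\delta/4$ of $U$ and within $\xi\le e^{-c/\sqrt\gamma}$ of each other, with the following properties for every $M_0\in\mathcal C$.*

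*(a) Under each of them, $\tau(\gamma)\ge c/\sqrt\gamma$.*

*(b) At every iteration $t\ge\tau(\gamma)$, we have $\theta_1\theta_3\ge c$ under $P_+$ and $\theta_1\theta_3\le-c$ under $P_-$.*

*(c) The log-likelihood of every infinite-data model for $P_+$ exceeds that of every infinite-data model for $P_0$ by at least $c$.*

Part (a) shows that the iteration bound in Theorem 1 is tight up to logarithms. Part (b) shows that running EM longer does not remove the sensitivity. Part (c) shows that the outcomes can differ in quality as well as position.

To deduce Theorem 2, note that the excluded initializations have probability zero under any density and under $U\times U$. Choose $\mathcal C$ to have probability at least $1-\delta/2$ under the relevant one of these laws. Then $M_0\in\mathcal C$ with probability at least $1-\delta$ under each of the three distributions.

Couple a stream of examples from $P_+$ with one from $P_-$, so that each pair of examples differs with probability at most $\xi$. Run the learner on both streams with the same random choices, and let $n$ be the number of examples it reads from the first. Counting the two examples possibly used for initialization, the runs see different data with probability at most $\xi(En+2)$. Otherwise they have the same $M_0$ and the same output.

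The product $\theta_1\theta_3$ is a Lipschitz function of $M$, and is unchanged by swapping the means. By (b), if $M_0\in\mathcal C$ and $\epsilon$ is a small enough constant, one output cannot achieve loss $\epsilon$ for both distributions. Thus

$$2(1/2+\delta)\le1+\delta+\xi(En+2),\tag{3}$$

and $En\ge\delta/\xi-2$, which gives the theorem after decreasing $c$.[2] For the log-likelihood, use $P_+$, $P_0$ and part (c). It remains to prove the Proposition.

## 4 A Hard Family of Distributions

Let $s,\kappa>0$ be small. Let $\psi$ be a uniform angle, and let $W$ independently equal $\sqrt5$ or $-\sqrt5$ with probability $1/10$ each, and 0 otherwise. Let $Q$ be the distribution of

$$s\,(\cos\psi,\ \sin\psi,\ \chi W\sin\psi),\qquad\chi^2=1+\kappa r_*^2s^2/2.$$

Let $H_0$, $H_+$ and $H_-$ be uniform on the pairs of points $\pm(1,0,0)$, $\pm(1,0,1)$ and $\pm(1,0,-1)$, respectively. We take

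$$P_0=(1-s-\eta)U+sQ+\eta H_0,\qquad P_\pm=(1-\xi)P_0+\xi H_\pm,\tag{4}$$

where, for a constant $A$,

$$\eta=A\sqrt{\gamma/\kappa},\qquad\xi=e^{-\lambda\kappa/(8\eta)},\qquad\lambda=r_*^2s^5/4.$$

Here $U$ supplies a sphere of fixed points, and $Q$ makes its equator $u_3=0$ attracting except on two short arcs. The term $H_0$ moves $u$ along the equator toward those arcs, and $H_\pm$ selects the side on which it leaves. All three distributions have mean zero, and are within $2s$ of $U$ when $\gamma$ is small. We may assume that $\mathcal C$ is symmetric under reflection of the third coordinate. This reflection exchanges $P_+$ and $P_-$, so it suffices to study $P_0$ and $P_+$.

We track the direction $u$ through the ratios

$$V=|\theta_2/\theta_1|,\qquad Y=\theta_3/\theta_1.$$

Choose $v_0\le1$ and $B\ge2$ such that $0<2v_0\le V\le B/2$ and $|Y|\le B/2$ on $\mathcal C$. Set

$$v_1=v_0e^{-4(B/v_0)^2-4},\quad\alpha=\frac{v_1^2}{1+2B^2},\quad A=20000\,C_1,\quad N=30\ln\frac{2C_2AB}{\sqrt\kappa}.$$

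The constant $C_1\ge1$ comes from Equation 10 and depends only on $B$. The constant $C_2\ge1$ comes from Equation 14 and is absolute. Fix $\kappa$ so small that

$$\kappa\le\alpha/4\quad\text{and}\quad\kappa N\le\alpha/8.\tag{5}$$

Next we choose a radius $\nu$, then $s$, and last $\gamma$, each sufficiently small given the previous choices.

We first dispose of the initial iterations. By Lemma 2, there is an absolute $q<1$ such that the Jacobian of $G$ has norm less than $q$ on all small closed discs around $(r_*,0)$. Let $\mathcal B$ be the disc of radius $\nu$. By compactness, there is a time $T_0\ge1$ at which, under $U$, every run from $\mathcal C$ has $(r,\beta)$ within $\nu/2$ of $(r_*,0)$. None of these runs reaches a fixed point, so the lengths of their first $T_0$ steps have a positive minimum.

As $P$ tends to $U$, the update in Equation 2 and its derivatives converge uniformly on compact sets. For small $s$ and $\gamma$, the following therefore hold under both $P_0$ and $P_+$:

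- EM does not stop in the first $T_0$ iterations.
- At time $T_0$ we have $(r,\beta)\in\mathcal B$, $v_0\le V\le B$ and $|Y|\le B$.
- For every $u$, the update of $(r,\beta)$ maps $\mathcal B$ into itself. On $\mathcal B$ it is $q$-Lipschitz in $(r,\beta)$ and 1-Lipschitz in $u$.

In particular, $(r,\beta)$ remains in $\mathcal B$ from $T_0$ on. The next lemma describes the motion of the direction.

**Lemma 3.** *At every iteration from $T_0$ on, $V\le B$, $|Y|\le B$, and*

$$\tfrac12\lambda u_3^2+\eta/30\ \le\ \ln(V/V')\ \le\ 2\lambda u_3^2+2\eta,\tag{6}$$

$$Y'=e^{\lambda\Gamma}Y+\zeta,\qquad\big|\Gamma-(\kappa-u_2^2-2u_3^2)\big|\le\kappa/4,\tag{7}$$

*where $\zeta=0$ under $P_0$ and $\xi/30\le\zeta\le2\xi$ under $P_+$.*

Each of $U$, $Q$ and $H_0$ is invariant under changing the sign of any one coordinate. For such a distribution $b_i=\theta_im_i$, where

$$m_i=E\Big[x_i^2\int_0^1h\Big(\beta+z\theta_ix_i+\sum_{j\ne i}\theta_jx_j\Big)dz\Big].$$

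This expression is linear in the distribution and even in each $\theta_j$. For $U$ the three $m_i$ coincide, and they equal $1+O(\nu)$ on $\mathcal B$. For $H_0$ we have $m_2=m_3=0$ and $1/15\le m_1\le1$, because $h(2)>1/15$. For $Q$, expand $h$ around $\beta$. The odd terms vanish, leaving

$$m_i^Q=h(\beta)Ex_i^2+\tfrac12h''(\beta)\Big(\tfrac13\theta_i^2Ex_i^4+\sum_{j\ne i}\theta_j^2E[x_i^2x_j^2]\Big)+O(s^6).\tag{8}$$

The second derivatives of the remainder with respect to $\theta$ are also $O(s^6)$. We have $h(\beta)=1+O(\nu)$ and $h''(\beta)/2=-1+O(\nu)$. The second moments are $Ex_1^2=Ex_2^2=s^2/2$ and $Ex_3^2=s^2/2+\kappa r_*^2s^4/4$. Since $EW^2=1$ and $EW^4=5$, the expression in parentheses is $s^4/8$ times

$$\theta_1^2+\theta_2^2+\chi^2\theta_3^2,\qquad\theta_1^2+\theta_2^2+3\chi^2\theta_3^2,\qquad\chi^2\theta_1^2+3\chi^2\theta_2^2+5\chi^4\theta_3^2$$

for $i=1,2,3$, respectively.

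The distribution of $(x_1,x_2)$ under $Q$ is rotationally symmetric, so $m_1^Q=m_2^Q$ exactly when we set $\theta_3=0$. The remainder in $m_1^Q-m_2^Q$ thus vanishes at $\theta_3=0$. Being even in $\theta_3$, it is $O(s^6\theta_3^2)$. For $P_0$ we conclude that $m_i=1+O(\nu+s)$ and

$$\begin{aligned}m_1-m_2&=\lambda u_3^2\,(1+O(\nu+s))+\eta\,m_1^{H_0},\\ m_3-m_1&=\lambda\big(\kappa-u_2^2-2u_3^2+O(\nu+s)\big)-\eta\,m_1^{H_0},\end{aligned}\tag{9}$$

with absolute implied constants.

For $H_+$ we have $b=(\theta_1+\theta_3)\,\bar h\,(1,0,1)$, where $\bar h\in[1/15,1]$ is the average of $h$ between $\beta-\theta_1-\theta_3$ and $\beta+\theta_1+\theta_3$. Let $\tilde\xi=\bar h\xi/(1-\xi)$ under $P_+$ and $\tilde\xi=0$ under $P_0$. With the $m_i$ of $P_0$, Equation 2 gives

$$V'=\frac{m_2}{\tilde m}V,\qquad Y'=\frac{m_3+\tilde\xi}{\tilde m}Y+\frac{\tilde\xi}{\tilde m},\qquad\tilde m=m_1+\tilde\xi(1+Y),$$

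and the signs of $\theta_1$ and $\theta_2$ are preserved. Provided $|Y|\le B$, Equations 6 and 7 now follow from Equation 9, since $\nu+s$ is small relative to $\kappa$ and both $\eta/\lambda$ and $\xi/\eta$ tend to zero with $\gamma$.

It remains to check that the bounds on $V$ and $Y$ persist. By Equation 6, $V$ decreases. If $|Y|\ge1$, then $u_2^2+u_3^2\ge1/2$, so $\Gamma\le-1/4$ and $|Y'|\le|Y|$. If $|Y|<1$, then $|Y'|\le2\le B$. This proves Lemma 3.

Since $\lambda$ and $\eta$ are small, we also have $V'\ge V/2$ and $2/3\le e^{\lambda\Gamma}\le3/2$. The bounds on $V$ and $Y$ keep $|\theta_1|$ above a positive constant that depends only on $B$, and so

$$|V'-V|+|Y'-Y|\le C_1\|M'-M\|.\tag{10}$$

If $V\ge\sqrt\kappa/250$, Equation 6 gives $V-V'\ge V\eta/60\ge A\sqrt\gamma/15000>C_1\sqrt\gamma$. Consequently,

$$\text{EM does not stop on a step that begins with }V\ge\sqrt\kappa/250.\tag{11}$$

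## 5 Following the Ridge

We now prove the three parts of the Proposition. In this section $O(\cdot)$ and $o(\cdot)$ refer to $\gamma\to0$, with all other constants fixed, and are uniform over $M_0\in\mathcal C$.

**The stable stretch.** Let $T_1=T_0+\lceil1/\eta\rceil$. We claim that $V_t\ge v_1$ for $T_0\le t\le T_1$, under both $P_0$ and $P_+$. Suppose this holds at the start of a step. Then $u_2^2\ge\alpha\ge4\kappa$, and Equations 6 and 7 give

$$\lambda\Gamma+\ln(V/V')\le\lambda(5\kappa/4-u_2^2)+2\eta\le-\lambda u_2^2/2.$$

The ratio $Z=Y/V$ satisfies $u_2^2Z^2=u_3^2$, and so

$$Z'^2\le e^{-\lambda u_2^2}Z^2+O(\xi)\le Z^2-\tfrac12\lambda u_3^2+O(\xi).$$

Combining this with Equation 6, the quantity $\ln V-4Z^2$ falls by at most $3\eta$ in the step. It starts at or above $\ln v_0-4(B/v_0)^2$, and $3\eta\lceil1/\eta\rceil\le4$. The claim follows by induction.

Since $v_1>\sqrt\kappa$, Equation 11 gives $\tau(\gamma)>T_1\ge1/\eta$, which is part (a). Throughout this stretch $\Gamma\le5\kappa/4-\alpha\le-\alpha/2$. Under $P_0$, therefore,

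$$|Y_t|\le Be^{-\lambda\alpha(t-T_0)/2}\qquad(T_0\le t\le T_1).\tag{12}$$

Under $P_+$, unroll Equation 7 from $T_0$ to $T_1$. The contribution of $Y_{T_0}$ is at most $Be^{-\lambda\alpha/(2\eta)}=o(\xi)$ in absolute value. The contributions of the $\zeta$'s are positive, with sum between $\xi/30$ and $2\xi\lceil1/\eta\rceil$. Thus $0<Y_{T_1}=o(1)$, whatever the initial sign of $Y$ was, and $Y_t\ge\xi/30$ for all $t>T_1$.

**The run under $P_+$.** Let $y=\sqrt\kappa/4$, and let $T_2$ be the first time after $T_0$ with $V\le\sqrt\kappa/2$. By Equation 6 this time exists. We have $T_2>T_1$ and $V_{T_2}\ge\sqrt\kappa/4$, and by Equation 11 EM does not stop up to $T_2$. From then on, $Y\le y$ implies $u_2^2+2u_3^2\le3\kappa/8$, and hence

$$Y'\ge e^{\lambda\kappa/4}Y\qquad(t\ge T_2,\ Y\le y).\tag{13}$$

Let $T_3$ be the first time $t\ge T_2$ with $Y_t>y$. By the choice of $\xi$,

$$T_3-T_2\le1+\frac4{\lambda\kappa}\ln\frac{30}\xi=\frac1{2\eta}+O(1)\le\frac1\eta.$$

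Consider a step that begins at a time $t\in[T_2,T_3)$. If $Y_t\ge\sqrt\eta$, then $Y$ increases by at least $\lambda\kappa\sqrt\eta/4>C_1\sqrt\gamma$, and EM does not stop. Otherwise $Y$ has been below $\sqrt\eta$ since $T_2$, and so $\ln V$ has fallen by at most $4\eta$ per step. Then $V_t\ge e^{-4}\sqrt\kappa/4\ge\sqrt\kappa/250$, and again EM does not stop. Thus $\tau(\gamma)>T_3$.

After $T_3$, a step can at most halve $Y$, and increases it whenever $Y\le y$. So $Y\ge y/2$ forever. Since $\theta_1\theta_3=\theta_1^2Y$, this proves part (b).

For part (c) we need one long step. At the first time after $T_1$ with $Y\ge y/2$, we still have $Y\le y$, and so this time precedes $T_3$. If it also precedes $T_2$, then $V>\sqrt\kappa/2$, and the term $\frac12\lambda u_3^2$ in Equation 6 makes $V$ fall by a constant in the next step. If not, Equation 13 makes $Y$ rise by a constant. In either case, by Equations 10 and 1, the log-likelihood rises by at least a constant $c_1>0$ between iterations $T_1$ and $\tau(\gamma)$.

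**The run under $P_0$.** Let $T_4=T_1+\lceil N/\eta\rceil$ and $j=\lceil\eta^{-1/2}\rceil$. We always have $\Gamma\le5\kappa/4$. By Equations 5 and 12, for $T_1\le t\le T_4$,

$$|Y_t|\le B\exp\Big(-\frac{\lambda\alpha}{2\eta}+\frac{2\lambda\kappa N}{\eta}\Big)\le Be^{-\lambda\alpha/(4\eta)}.$$

Together with Equation 12, this gives $|Y_t|=o(\eta)$ for $T_0+j\le t\le T_4$. The direction $u$ is a 1-Lipschitz function of $(V,Y)$. By Equation 6, its change $d_t$ in the step that begins at $t\in[T_0+j,T_4)$ is at most $2\eta V_t+o(\eta)$.

Let $e_t$ be the change in $(r,\beta)$ in the same step. The Lipschitz bounds on $\mathcal B$ give $e_t\le qe_{t-1}+d_{t-1}$. Iterate this $j$ times, and use $q^j=o(\eta)$ and the monotonicity of $V$. Since $M$ is a Lipschitz function of $(r,\beta,u)$, we obtain

$$\|M_{t+1}-M_t\|\le C_2\,\eta\,V_{t-j}+o(\eta)\qquad(T_0+2j\le t<T_4),\tag{14}$$

with $C_2$ absolute. For $t=T_4-1$, Equation 6 gives $V_{t-j}\le Be^{-N/30}$. By the choice of $N$, the right side of Equation 14 is then at most $\sqrt\gamma/2+o(\sqrt\gamma)$. Hence $\tau(\gamma/2)\le T_4$: EM stops before it has had time to leave the equator.

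Finally, we compare the two runs at time $T=T_0+2j$, which precedes $T_1$. Their EM maps are Lipschitz and differ by $O(\xi)$, so their models at time $T$ differ by at most $\xi e^{O(j)}=o(1)$. Their log-likelihood functions differ by $O(\xi)$. The two log-likelihoods at time $T$ therefore agree to within $o(1)$.

Under $P_0$, the run takes $O(1/\eta)$ further steps before $T_4$. Each has length $O(\eta)$ by Equation 14, and so raises the log-likelihood by $O(\eta^2)$ by Equation 1. The total gain is $o(1)$. Under $P_+$, the log-likelihood never decreases, and it gains at least $c_1$ before EM stops. This proves part (c), and completes the proofs of the Proposition and Theorem 2.

## 6 Conclusion

For a fixed form of Gaussian mixture on bounded data, the means learned by infinite-data EM can be matched with a number of examples that does not depend on the distribution. Already for two Gaussians in three dimensions, however, that number must be exponential in $\gamma^{-1/2}$ for small constant loss. Random initialization does not reduce the exponent, and neither does a sharper error analysis or a different learner.

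This is a worst-case statement. The hard distributions depend on $\gamma$ and rely on exact symmetries, and the constants $\epsilon$ and $c$ are small and depend on $\delta$. The result is therefore compatible with the speedups observed in [7]. Whether far fewer examples suffice after a small random perturbation of the distribution remains open, as does the logarithmic gap in the exponent.

## Footnotes

[1] The slack spares the learner from deciding exactly whether a step is above or below the threshold. Theorem 1 uses it. Theorem 2 holds in spite of it, and so also applies to learners that must match $M_{\tau(\gamma)}$ itself.

[2] The same coupling applies to a learner that, like VFEM, may decline to answer. Suppose it returns a model with loss above $\epsilon$ with probability at most $\delta$ for every $P$. Under $P_+$, it then returns a model with probability at most $3\delta+\xi(En+2)$.
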